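\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\CFG}{\mbox{\sc Grammar}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lab}{\mathit{label}}
\newcommand{\lft}{\mathit{left}}
\newcommand{\rgt}{\mathit{right}}
\newcommand{\code}{\mathit{code}}
\newcommand{\push}{\mathit{push}}

\begin{document}

\title{Reducing Grammar Disentailment\\ Down a Branch to Parsing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Katsirelos, Maneth, Narodytska and Walsh showed that one disentailment test
for the global $\CFG$ constraint has the same complexity as context-free
parsing, even for simple grammars. We extend this equivalence from one test to
a whole branch of the search tree, where values are pruned in any order and
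disentailment must be reported as soon as it occurs. For every $c>2$, if one
test on $n$ variables for a certain fixed simple grammar takes $O(n^c)$ time,
then a whole branch for any fixed context-free grammar takes
$n^c\log^{O(1)}n$ expected time. The algorithm is randomized but never errs.
Unconditionally, it takes $\Ot(|G|n^c)$ expected time for a grammar $G$ in
Chomsky form and any $c$ above the matrix multiplication exponent. Earlier
incremental algorithms, which also enforce domain consistency, take
$O(|G|n^3)$ time. As an application, the first syntax error with respect to a
fixed context-free language can be detected without lookahead in truly
subcubic expected time.
\end{abstract}
\sloppy

\section{Introduction}

Rules about sequences, such as those governing the shifts of an employee, are
conveniently written as grammars. The global $\CFG$ constraint of
Sellmann~\cite{sellmann} and of Quimper and Walsh~\cite{qw06} requires $n$
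variables to spell a string of a context-free grammar $G$. A basic task for a
solver is to detect \emph{disentailment}, that is, to notice that the domains
no longer contain a solution. Katsirelos, Maneth, Narodytska and
Walsh~\cite{kmnw} determined the cost of doing this once. They reduced general
context-free parsing to a disentailment test for a \emph{simple} grammar, and
reduced a test for any grammar back to parsing. For a fixed grammar, Valiant's
parser~\cite{valiant} therefore performs one test in $O(n^c)$ time for every
$c>\omega$, where $\omega$ is the matrix multiplication exponent. It is known
that $\omega<2.372$~\cite{alman}, and a recent preprint gives
$\omega\leq 9/4$~\cite{openai}. Abboud, Backurs and Vassilevska
Williams~\cite{abv} showed that a parsing exponent below $\omega$ would
improve the known algorithms for $k$-clique.

A solver, however, does not ask only once. It prunes values as it descends a
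branch of the search tree, and it needs an answer after each pruning. Parsing
afresh each time costs about $n^{\omega+1}$. The incremental propagators of
Quimper and Walsh~\cite{qw07} and of Kadioglu and Sellmann~\cite{ks08} take
$O(|G|n^3)$ time down a branch, and enforce domain consistency as well. For
the related problem of recognizing each prefix of a string that arrives from
left to right, Dudek and Gawrychowski~\cite{dg} obtained
$n^3/2^{\Omega(\sqrt{\log n})}$ time. We know of no earlier
$O(n^{3-\epsilon})$ bound for detecting disentailment down a branch.

In this paper we show that a whole branch costs little more than one test.
Our main result is a black-box reduction: for every $c>2$, a test for general
grammars with exponent $c$ yields an algorithm for a whole branch with the
same exponent. This algorithm is always correct, its time bound holds in
expectation, and the loss is polylogarithmic. Subject to these terms, the
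reduction strengthens both directions of the equivalence in~\cite{kmnw}. One
test for one fixed simple grammar is as hard as an entire branch for an
arbitrary grammar, a problem that contains parsing as the case of singleton
domains and no prunings. In turn, any general parser can be used to handle an
entire branch. With Valiant's parser, the exponent for a branch drops from $3$
to $\omega+\epsilon$, and the dependence on $|G|$ stays nearly linear. Our
algorithm only detects disentailment. It does not enforce domain consistency.

The algorithm cuts a parse tree into $p$ pieces and watches each piece
recursively. When a piece fails, it moves to another tree. We choose these
trees by random weights so that only $\Ot(p^2)$ pieces are ever created in
expectation, and this is few enough when $c>2$. Several ingredients have
precedents. Cutting parse trees into pieces with holes goes back to Lewis,
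Stearns and Hartmanis~\cite{lsh}. Kalai and Vempala~\cite{kv} stabilize an
optimum by exponential perturbations. The ``records'' in our analysis are
Pareto optima, whose expected number was bounded by Beier, R\"oglin and
V\"ocking~\cite{brv}. We shift weights as in Ta-Shma's proof of the isolation
lemma~\cite{tashma}. Our fixed simple grammar adapts Greibach's hardest
language~\cite{greibach}. The result closest in spirit is the decremental
triangle detection algorithm of Bernstein et al.~\cite{bbfks}, which reaches
$\Ot(n^\omega)$ total time by a different method.

\section{Background}

We write a context-free grammar as $G=\tuple{N,T,P,S}$, with non-terminals
$N$, terminals $T$, productions $P$ and start symbol $S$. Right-hand sides are
non-empty, and every symbol occurs in some production. The language of $G$ is
$L(G)$, and the size $|G|$ is the total number of symbols in the productions.
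\emph{Chomsky form} allows only productions $B\to CC'$ and $B\to a$, with
$C,C'\in N$ and $a\in T$. \emph{Greibach form} allows only productions
$B\to a\alpha$ with $\alpha\in N^*$. Any grammar can be put into Greibach form
in polynomial time~\cite{bk}. A grammar in Greibach form is \emph{simple} if
$B$ and $a$ determine $\alpha$.

The constraint $\CFG([X_1,\ldots,X_n],G)$ has a \emph{solution} if $L(G)$
contains a string $a_1\cdots a_n$ with each $a_i$ in the domain
$D(X_i)\subseteq T$. Otherwise it is \emph{disentailed}. A \emph{single test}
decides which is the case.

\begin{definition}
An algorithm detects disentailment \emph{down a branch} if it behaves as
follows. It is given $G$ and initial domains, and then a sequence of prunings,
each deleting one value from one domain. At the start and after each pruning,
it reports whether the constraint is disentailed before it sees the next
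pruning. It stops at the first disentailment. Its cost is the total time for
the whole sequence.
\end{definition}

An assignment to a variable is a series of prunings. We work on a random
access machine with fair coins. All algorithms, including single tests, may be
Las Vegas: their answers are always correct and their time bounds hold in
expectation. Correct answers do not depend on the coins. Hence we may regard
the prunings as fixed in advance, even if the solver chooses them in response
to the answers. The notation $\Ot$ hides a factor polynomial in the logarithms
of the number of variables and of the grammar size. The degree of this
polynomial may depend on constants such as $c$.

Valiant's algorithm~\cite{valiant} completes a CYK table whose first diagonal
holds arbitrary sets of non-terminals. Each of its products of set-valued
matrices takes one Boolean matrix product per binary production. Starting it
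from the sets $\{B\mid B\to a \text{ for some } a\in D(X_i)\}$ gives the
following bound.

\begin{proposition}[Valiant]\label{p:valiant}
For every $c>\omega$, a single test for $m$ variables and a grammar $H$ in
Chomsky form takes $O(|H|m^c)$ time.
\end{proposition}

\section{Shrinking Families of Sets}

In this section we show that a heaviest member of a shrinking family of sets
changes little over time if the weights are random. The bound depends neither
on the number of sets nor on the number of steps.

Let $\Omega$ be a set of $u$ elements, and let $d\geq 1$. Let $K$ be the power
of two with $2d^3\leq K<4d^3$, and put $M=K\lceil\ln(2u)\rceil$. For each
$e\in\Omega$, independently, let $w(e)$ be the number of failures before the
first success in trials with success probability $1/K$. Thus
$\Pr[w(e)\geq j]=(1-1/K)^j$. If some weight reaches $M$, we draw all weights
again. This happens with probability at most $u\exp(-M/K)\leq 1/2$. We call
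the result \emph{random weights} for $\Omega$ and $d$. The weight of a set is
the sum of the weights of its elements.

\begin{lemma}\label{l:stable}
Let $\F_0\supseteq\F_1\supseteq\cdots\supseteq\F_\tau$ be fixed non-empty
families of $d$-element subsets of $\Omega$, and let $w$ be random weights.
Let $\sigma_0$ be a member of $\F_0$ of maximum weight. Suppose that, for each
$t\geq 1$, either $\sigma_t=\sigma_{t-1}$, or $\sigma_{t-1}\notin\F_t$ and
$\sigma_t$ is a member of $\F_t$ of maximum weight. Then, however these
choices are made,
\[
\Ex\sum_{t=1}^{\tau}|\sigma_t\setminus\sigma_{t-1}|\;\leq\;18\,d^2(1+\ln u).
\]
\end{lemma}

\begin{proof}
We first bound the movement of the optimum under continuous weights, and then
pay for rounding them. Let $x(e)$, $e\in\Omega$, be independent exponential
variables of mean $1$. Put
\[
\theta=-\ln(1-1/K)\leq 2/K\leq d^{-3},\qquad \eta=d^{-2},\qquad h=1+\ln u .
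\]
We may take $w(e)=\lfloor x(e)/\theta\rfloor$, conditioned on an event of
probability at least $1/2$. It therefore suffices to bound the sum by a
non-negative function of $x$ whose unconditioned expectation is at most
$9d^2h$. Almost surely, distinct sets have distinct $x$-weights.

Let $\one_\sigma$ be the indicator vector of a $d$-element set $\sigma$, and
let $\epsilon>0$. The density of $x+\epsilon\one_\sigma$ is at most
$\exp(\epsilon d)$ times that of $x$. So for every measurable $f\geq 0$,
\begin{equation}\label{e:shift}
\Ex f(x+\epsilon\one_\sigma)\leq\exp(\epsilon d)\,\Ex f(x).
\end{equation}
For any set $\rho$, this shift increases $x(\sigma)-x(\rho)$ by exactly
$\epsilon|\sigma\setminus\rho|$.

For $\sigma\in\F_0$, let $\ell(\sigma)$ be the last $t$ with $\sigma\in\F_t$.
Call $\sigma$ a \emph{record} if $x(\sigma)\geq x(\rho)$ for all
$\rho\in\F_{\ell(\sigma)}$. Call it a \emph{near-record} if
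$x(\sigma)\geq x(\rho)-\eta$ for all such $\rho$. If $\ell(\sigma)<\tau$, let
$\sigma^+$ be the $x$-heaviest member of $\F_{\ell(\sigma)+1}$. Then
$\sigma^+$ is the heaviest member of $\F_t$ for all
$\ell(\sigma)<t\leq\ell(\sigma^+)$. Hence, if $\rho_1,\ldots,\rho_k$ are the
records in increasing order of $\ell$, we have $\rho_{j+1}=\rho_j^+$ and
$\ell(\rho_k)=\tau$.

\smallskip\noindent\emph{Records.}
Let $V=\sum_{j<k}|\rho_j\setminus\rho_{j+1}|$. For $\sigma$ with
$\ell(\sigma)<\tau$, define $f_\sigma(x)=x(\sigma)-x(\sigma^+)$ if $\sigma$ is
a record, and $f_\sigma(x)=0$ otherwise. Then
$0\leq f_\sigma(x)\leq f_\sigma(x+\epsilon\one_\sigma)$. If $\sigma$ is a
record and $\epsilon$ is small enough, the shift leaves $\sigma^+$ unchanged,
and so it increases $f_\sigma$ by $\epsilon|\sigma\setminus\sigma^+|$. Fatou's
lemma and (\ref{e:shift}) give
\[
\Ex\bigl[\one\{\sigma\text{ is a record}\}\,|\sigma\setminus\sigma^+|\bigr]
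\leq\liminf_{\epsilon\to 0}
\frac{\Ex f_\sigma(x+\epsilon\one_\sigma)-\Ex f_\sigma(x)}{\epsilon}
\leq d\,\Ex f_\sigma(x).
\]
The sum of all $f_\sigma(x)$ telescopes to
$x(\rho_1)-x(\rho_k)\leq d\max_e x(e)$. Also
$\Ex\max_e x(e)=\sum_{j=1}^u 1/j\leq h$. Summing over $\sigma$, we obtain
$\Ex V\leq d^2h$. Since $k\leq V+1$, we also have $\Ex k\leq 2d^2h$.

\smallskip\noindent\emph{Near-records.}
A near-record $\sigma$ for $x$ is a record for $x+\eta\one_\sigma$, because
$|\sigma\setminus\rho|\geq 1$ for every other $d$-element set $\rho$. By
(\ref{e:shift}),
\[
\Pr[\sigma\text{ is a near-record}]\leq
\exp(1/d)\Pr[\sigma\text{ is a record}].
\]
Every record is a near-record. So the number $Q$ of near-records that are not
records satisfies $\Ex Q\leq(\exp(1/d)-1)\Ex k\leq(2/d)\Ex k\leq 4dh$.

\smallskip\noindent\emph{The chosen sets.}
Suppose that $\sigma$ is newly chosen at time $t$. Then $t\leq\ell(\sigma)$,
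and every $\rho\in\F_{\ell(\sigma)}\subseteq\F_t$ satisfies
\[
x(\sigma)\geq\theta w(\sigma)\geq\theta w(\rho)\geq x(\rho)-d\theta
\geq x(\rho)-\eta .
\]
Thus $\sigma$ is a near-record. A set is replaced only after it has left the
family, so $\ell$ strictly increases at each replacement. It follows that at
most $2Q$ replacements involve a set that is not a record. Each of these
contributes at most $d$. Every other replacement leads from some $\rho_i$ to
some $\rho_j$ with $i<j$. Since $|\sigma\setminus\rho|$ is a metric on
$d$-element sets, it contributes at most
$\sum_{i\leq l<j}|\rho_l\setminus\rho_{l+1}|$. These ranges of $l$ are
disjoint for different replacements. The total is therefore at most $V+2dQ$,
whose expectation is at most $9d^2h$.
\qed
\end{proof}

\section{Skeletons of Parse Trees}

We now summarize a parse tree by a small set, to which Lemma~\ref{l:stable}
can be applied. Fix $G=\tuple{N,T,P,S}$ in Chomsky form, put $g=|G|$, and fix
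an integer $p\geq 10$.

\begin{definition}
A \emph{problem} of length $m$ is a tuple $I=\tuple{A;N_1,\ldots,N_m}$ with
$A\in N$ and $N_i\subseteq N$. A \emph{tree} of $I$ is an ordered tree with
$m$ leaves, labelled by non-terminals, such that the root has label $A$, the
$i$-th leaf has a label in $N_i$, and each internal node has two children with
which it forms a production $B\to CC'$. The problem is \emph{solvable} if it
has a tree.
\end{definition}

The \emph{span} of a node is the interval of leaf positions below it. Let
$m>p$, and put $s=\lceil m/p\rceil$ and $r=\lfloor m/s\rfloor$, so that
$1\leq r\leq p$. The leaf at position $qs$ is \emph{marker} $q$, for
$1\leq q\leq r$. The \emph{key nodes} of a tree are the markers and the nodes
whose two children both span a marker. We give marker $q$ the number $2q-1$.
Each internal key node is the lowest common ancestor of markers $q$ and $q+1$
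for exactly one $q<r$, and we give it the number $2q$. Each of the numbers
$1,\ldots,2r-1$ is used once.

Under the ancestor relation, the key nodes form a binary tree whose leaves are
the markers. We call its root the \emph{top} key node, and we call the two
children of a node in it the \emph{successors} of that node.

\begin{definition}
The \emph{skeleton} of a tree is the set that contains, for each key node with
number $k$, label $B$ and span $[i,j]$, the three elements $(k,\lab,B)$,
$(k,\lft,i)$ and $(k,\rgt,j)$.
\end{definition}

Every skeleton has $d=3(2r-1)\leq 6p$ elements. They come from a universe
$\Omega$ of size at most $2p(g+2m)$. The spans determine the ancestor relation
among the key nodes. A skeleton therefore determines the following $2r$
problems, which we call its \emph{pieces}.
\begin{itemize}
\item A marker with label $B$ at position $i$ gives the piece $\tuple{B;N_i}$.
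\item An internal key node with label $B$ and span $[i,j]$ gives
$\tuple{B;N_i,\ldots,N_j}$, with the span of each successor replaced by one
constant set $\{C\}$, where $C$ is the label of that successor.
\item The top piece is $I$, with the span of the top key node replaced in the
same way.
\end{itemize}
We identify a piece by its kind and by the numbers, labels and spans of the
key nodes that define it. The sets $N_i$ will shrink over time, and a piece
always refers to their current contents.

\begin{lemma}\label{l:pieces}
Let $\sigma$ and $\sigma'$ be skeletons of trees of $I$, possibly for earlier
contents of the sets $N_i$.
\begin{enumerate}
\item[(a)] Each position of $I$ occurs in exactly one piece of $\sigma$, and
each piece has length at most $5m/p$.
\item[(b)] If all pieces of $\sigma$ are solvable, then so is $I$. If $\sigma$
is the skeleton of a tree for the current sets, then all its pieces are
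solvable.
\item[(c)] At most $2|\sigma'\setminus\sigma|$ pieces of $\sigma'$ are not
pieces of $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A position occurs in the piece of the lowest key node that spans it, or in
the top piece if there is no such node. The piece of a marker has length $1$.
Any other piece consists of at most two constants and at most three runs of
consecutive positions without a marker. A run has length at most $s-1<m/p$,
and $3m/p+2\leq 5m/p$.

(b) Given a tree for each piece, replace each constant leaf by the tree of the
corresponding key node's piece. The labels agree, and the result is a tree of
$I$. For the second claim, cut the given tree at its key nodes.

(c) Call a key node of $\sigma'$ \emph{old} if its three elements lie in
$\sigma$. At most $|\sigma'\setminus\sigma|$ key nodes are not old, and each
key node is used to define two pieces. It remains to show that a piece defined
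by old nodes is a piece of $\sigma$. This is clear for the piece of a marker.
It holds for the top piece because the top key node is the only key node that
spans all markers. Finally, suppose that $v$ and its successors $v_1,v_2$ in
$\sigma'$ are old. The marker sets of $v_1$ and $v_2$ partition that of $v$.
In a binary tree, two nodes whose leaf sets partition the leaf set of $v$ must
be the children of $v$. Hence $v_1$ and $v_2$ are also the successors of $v$
in $\sigma$.
\qed
\end{proof}

Each element of a skeleton mentions only one position or one label. This
allows us to write the weights into domains and productions, and to find a
heaviest skeleton with single tests.

\begin{lemma}\label{l:select}
Let $I$ have length $m>p$, and let $w:\Omega\to\{0,\ldots,M-1\}$. We can find
a skeleton of maximum weight among the trees of $I$, or learn that $I$ is
unsolvable, with $O(pM+p\log(mg))$ single tests. Each test has at most
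$(2p+1)m$ variables and a grammar in Chomsky form of size $g(pM)^{O(1)}$, and
is constructed in $mg(pM)^{O(1)}$ time.
\end{lemma}

\begin{proof}
We enclose each internal key node in brackets that carry the weights of its
two end positions, and let the grammar add up the weights. The terminals are a
blank $\Box$, the \emph{leaf symbols} $\bar B$ and $\bar B_q$ for $B\in N$ and
$1\leq q\leq r$, and the brackets $[_{q,y}$ and $]_{q,y}$ for $1\leq q<r$ and
$0\leq y<M$. For each position $i=1,\ldots,m$ we introduce, in this order:
\begin{itemize}
\item $r$ \emph{opening slots}, with domain
$\{\Box\}\cup\{\,[_{q,w(2q,\lft,i)}\mid 1\leq q<r\}$;
\item one \emph{leaf variable}, with domain $\{\bar B_q\mid B\in N_i\}$ if $i$
is the position of marker $q$, and $\{\bar B\mid B\in N_i\}$ otherwise;
\item $r$ \emph{closing slots}, with domain
$\{\Box\}\cup\{\,]_{q,w(2q,\rgt,i)}\mid 1\leq q<r\}$.
\end{itemize}
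The non-terminals are those of $N$, together with $\tuple{B,a,b,z}$ for
$B\in N$, $1\leq a\leq b\leq r$ and $0\leq z<dM$. The former stand for
subtrees without markers. The latter stand for subtrees that span exactly the
markers $a,\ldots,b$ and whose key nodes have total weight $z$. For each
$B\in N$ and $q\leq r$ we have the productions
\begin{equation}\label{e:leaf}
B\to\bar B,\qquad \tuple{B,q,q,z}\to\bar B_q,
\end{equation}
where $z=w(2q-1,\lab,B)+w(2q-1,\lft,qs)+w(2q-1,\rgt,qs)$. For each $B\to CC'$
in $P$, and all indices in range, we have
\begin{gather}
B\to CC',\qquad
\tuple{B,a,b,z}\to\tuple{C,a,b,z}\,C'\;\mid\;C\,\tuple{C',a,b,z},\notag\\
\tuple{B,a,b,z}\to
[_{q,y}\,\tuple{C,a,q,z'}\,\tuple{C',q+1,b,z''}\,]_{q,y'},\label{e:key}
\end{gather}
where (\ref{e:key}) requires $a\leq q<b$ and $z=z'+z''+y+y'+w(2q,\lab,B)$.
Finally, every non-terminal $Y$ has the productions $Y\to\Box Y\mid Y\Box$.
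The size of this grammar is $g(pM)^{O(1)}$. It has no chain productions, and
its right-hand sides have at most four symbols. Conversion to Chomsky form
therefore increases the size by only a constant factor.

We claim that, with start symbol $\tuple{A,1,r,z}$, the constraint has a
solution iff $I$ has a tree whose skeleton has weight $z$.

($\Leftarrow$) Annotate each node of the tree that spans a marker with its
markers and with the weight of the key nodes in its subtree. At the key node
with number $2q$ and span $[i,j]$, use (\ref{e:key}) with $y=w(2q,\lft,i)$ and
$y'=w(2q,\rgt,j)$. Fewer than $r$ brackets open directly before any leaf, and
fewer than $r$ close directly after it. They fit into the slots of that leaf.
Fill the remaining slots with blanks generated at the leaf.

($\Rightarrow$) Take a derivation of a solution. Contract the productions that
generate blanks, and erase the terminals and annotations. The leaf symbols of
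the solution are exactly the values of the $m$ leaf variables, so we obtain a
tree of $I$. By induction, a node derived from a non-terminal in $N$ spans no
marker, and a node derived from $\tuple{B,a,b,z}$ spans exactly the markers
$a,\ldots,b$. Hence (\ref{e:key}) is used exactly at the internal key nodes,
and with index $q$ at node $2q$. Let this node have span $[i,j]$. The first
leaf symbol after its opening bracket is the $i$-th. Closing slots hold no
opening brackets, so the bracket lies in an opening slot of position $i$. This
forces $y=w(2q,\lft,i)$. In the same way, $y'=w(2q,\rgt,j)$. A second
induction shows that the last component of each annotation is the weight of
the key nodes in the subtree. This proves the claim.

We try all $dM$ values of $z$. If none gives a solution, $I$ is unsolvable.
Otherwise we fix the largest that does. The correspondence above lets us
forbid any chosen elements in the skeleton. To forbid $(2q,\lft,i)$ or
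$(2q,\rgt,i)$, delete the bracket with index $q$ from the opening or closing
slots of position $i$. To forbid $(k,\lab,B)$, delete the productions in
(\ref{e:leaf}) or (\ref{e:key}) that create key node $k$ with label $B$. The
spans of the markers are known. We now fix each unknown label and end position
in turn by binary search. Each step forbids one half of the remaining
candidates, chosen so that a solution survives. This takes $O(d\log(mg))$
further tests and leaves a single skeleton.
\qed
\end{proof}

\section{Disentailment Down a Branch}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $c>2$ and $\beta\geq 1$ be constants. Suppose that a single test for $m$
variables and any grammar $H$ in Chomsky form takes $\Ot(|H|^\beta m^c)$ time.
Then a Las Vegas algorithm detects disentailment of
$\CFG([X_1,\ldots,X_n],G)$ down a branch, for any $G$ in Chomsky form, in
$\Ot(|G|^\beta n^c)$ expected total time.
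\end{theorem}

\begin{proof}
We hold one skeleton, watch its pieces recursively, and look for a new
skeleton only when a piece fails. Put $g=|G|$ and
$\Lambda=\lceil\log_2(2ng)\rceil$. The parameter $p\geq 10$ is the same
throughout the recursion and is chosen below.

Let $N_i=\{B\mid B\to a\text{ for some }a\in D(X_i)\}$. The constraint has a
solution iff $\tuple{S;N_1,\ldots,N_n}$ is solvable. For each $i$ and $B$ we
count the values $a\in D(X_i)$ with $B\to a$. In $O(ng)$ total time, these
counters translate the prunings into at most $ng$ \emph{removals}, each of one
non-terminal from one set $N_i$.

\smallskip\noindent\emph{The algorithm.}
A \emph{monitor} for a problem reports whether the problem is solvable, at the
start and after each removal. It stops once the answer is negative. We run a
monitor for $\tuple{S;N_1,\ldots,N_n}$.

A monitor for a problem of length $m\leq p$ builds the CYK table. For each
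entry it counts the supporting pairs of a production and a split point, and it
deletes the entry when this count reaches zero. Each support is cancelled at
most once, so the total cost is $O(gp^3)$.

A monitor for a problem of length $m>p$ draws random weights for its universe
$\Omega$ and skeleton size $d$. It keeps these weights for its whole life. It
finds a heaviest skeleton by Lemma~\ref{l:select}, and starts a \emph{child}
monitor with fresh coins for each piece. When a removal arrives, the monitor
updates its own copy of the set and passes the removal to the one child whose
piece contains that position. If this piece remains solvable, nothing more is
done. Otherwise the monitor applies Lemma~\ref{l:select} to the current sets
and adopts the skeleton returned. It keeps the children whose pieces belong to
the new skeleton, discards the others, and starts children with fresh coins
for the new pieces. The monitor answers ``unsolvable'' if an application of
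Lemma~\ref{l:select} finds no skeleton, and ``solvable'' otherwise.

\smallskip\noindent\emph{Correctness.}
Pieces have length at most $m/2$, so we may assume by induction that the
children answer correctly. A negative answer is correct by
Lemma~\ref{l:select}. Whenever the monitor answers positively, all pieces of
its skeleton are solvable: either the skeleton has just been obtained from a
current tree, or no child has failed since. Lemma~\ref{l:pieces}(b) then shows
that the problem is solvable. This holds for every outcome of the coins.

\smallskip\noindent\emph{The number of children.}
Consider a monitor of length $m>p$ with a fixed problem and a fixed sequence
of removals. Let $\F_t$ be the family of skeletons of its trees after $t$
removals. These families shrink, and they do not depend on the weights. The
monitor gives up a skeleton $\sigma$ at time $t$ only if one of its pieces is
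unsolvable. In that case $\sigma\notin\F_t$ by Lemma~\ref{l:pieces}(b). Hence
Lemma~\ref{l:stable} applies up to the last non-empty family. (If $\F_0$ is
empty, the monitor stops at once.)

Let $\Delta$ be the sum in that lemma. Since $d\leq 6p$ and
$|\Omega|\leq 2n(g+2n)$, we have $\Ex\Delta=O(p^2\Lambda)$. Each change of
skeleton adds at least $1$ to $\Delta$, so the monitor applies
Lemma~\ref{l:select} at most $\Delta+2$ times. By Lemma~\ref{l:pieces}(c), it
starts at most $2p+2\Delta$ children. Both expectations are therefore at most
\[
R=\kappa p^2\Lambda
\]
for an absolute constant $\kappa\geq 1$.

\smallskip\noindent\emph{Running time.}
Each monitor keeps a table that maps its positions to positions in its
children, and rebuilds it whenever it adopts a skeleton. A removal thus passes
through $O(\log n)$ monitors at constant cost each. This takes $O(ng\log n)$
time in all, and we exclude it from now on. We charge the cost of discarding a
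monitor to the work done in building it.

We have $M=O(p^3\Lambda)$. By Lemma~\ref{l:select} and the hypothesis, there
is a number $J=g^\beta(p\Lambda)^{O(1)}$ with two properties. First, a monitor
of length at most $p$ costs at most $J$. Second, for length $m>p$, one
application of Lemma~\ref{l:select} has expected cost at most $Jm^c$. This
includes copying the pieces, rebuilding the table and, the first time, drawing
the weights.

Let $\mathit{cost}(m)$ be the worst expected cost of a monitor and all its
descendants, over problems of length at most $m$ and sequences of removals.
The children always answer correctly. So the input and the monitor's own
weights determine which children are started, their initial sets, and the
removals that they receive. Conditioned on these weights, each child runs on a
fixed input with independent coins. Therefore, for $m>p$,
\[
\mathit{cost}(m)\leq RJm^c+R\cdot\mathit{cost}(\lfloor 5m/p\rfloor).
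\]
Since $c>2$, we can choose
\[
p=\max\bigl\{10,\;
\bigl\lceil(2\cdot 5^c\kappa\Lambda)^{1/(c-2)}\bigr\rceil\bigr\},
\]
which gives $R(5/p)^c\leq 1/2$. By induction, $\mathit{cost}(m)\leq 2RJm^c$.
As $p=\Lambda^{O(1)}$, the total is $g^\beta n^c\Lambda^{O(1)}$.
\qed
\end{proof}

Since $\omega\geq 2$, Proposition~\ref{p:valiant} gives an unconditional
bound.

\begin{corollary}\label{c:omega}
For every $c>\omega$ and every grammar $G$ in Chomsky form, disentailment of
$\CFG([X_1,\ldots,X_n],G)$ can be detected down a branch by a Las Vegas
algorithm in $\Ot(|G|n^c)$ expected total time.
\end{corollary}

\section{Simple Grammars}

We next show that all the tests in Theorem~\ref{t:main} can be made with one
simple grammar. The construction combines Greibach's encoding of
derivations~\cite{greibach} with the idea in~\cite{kmnw} of letting the
domains choose the productions. Let $U$ have the terminals
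$\mathtt{s},\mathtt{t},\mathtt{z},\mathtt{f},\mathtt{e},\mathtt{w},
\mathtt{r},\#$, the start symbol $\mathsf E$, and the productions
\[
\begin{array}{l@{\qquad}l}
\mathsf Z\to\mathtt s\,\mathsf{KZ}\mid\mathtt t, &
\mathsf K\to\mathtt z\,\mathsf K\mid\mathtt f\,\mathsf K\mid
\mathtt e\,\mathsf K\mid\mathtt w\,\mathsf K\mid\mathtt r,\\[2pt]
\mathsf F\to\mathtt f, &
\mathsf W\to\mathtt z\,\mathsf{WZ}\mid\mathtt f\,\mathsf{WF}\mid
\mathtt e\,\mathsf{WE}\mid\mathtt r\,\mathsf R,\\[2pt]
\mathsf E\to\mathtt w\,\mathsf W, &
\mathsf R\to\#\mid a\,\mathsf R\quad\text{for each terminal } a\neq\#.
\end{array}
\]
This grammar is simple.

\begin{lemma}\label{l:universal}
A single test for $m$ variables and any grammar $H$ reduces, deterministically
and in $m|H|^{O(1)}$ time, to a single test for $m|H|^{O(1)}$ variables and
the grammar $U$.
\end{lemma}

\begin{proof}
Put $H$ into Greibach form, with non-terminals $A_1,A_2,\ldots$ and start
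symbol $A_1$. Let $\code(A_j)=\mathsf Z\mathsf F^j\mathsf E$, and extend
$\code$ to strings by concatenation. Let $\push(\alpha)$ be the reverse of
$\code(\alpha)$, written in the terminals $\mathtt z,\mathtt f,\mathtt e$. We
write singleton domains as terminals. The \emph{segment} of a production
$A_j\to a\alpha$ is the sequence of domains
\[
\{\mathtt s,\mathtt t\}\;\mathtt f^j\;\mathtt w\;\push(\alpha)\;\mathtt r .
\]
\emph{Block} $i$ consists of the segments of all productions whose terminal
lies in $D(X_i)$, followed by $\#$. The new sequence of domains is
$\mathtt w\,\push(A_1)\,\mathtt r\,\#$, followed by blocks $1,\ldots,m$.

We view the pending non-terminals of a leftmost derivation in $U$ as a stack,
with its top on the left. After the initial part, the stack is $\code(A_1)$.
Suppose that block $i$ is entered with stack $\code(A_j\gamma)$. Choosing
$\mathtt s$ skips a segment and restores the stack. Some segment must begin
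with $\mathtt t$, because $\mathsf Z$ cannot read $\#$. Let the first such
segment belong to $A_{j'}\to a\alpha$. After $\mathtt t$, the stack begins
with $\mathsf F^j\mathsf E$, and it can read $\mathtt f^{j'}\mathtt w$ iff
$j'=j$. In that case, reading $\push(\alpha)\,\mathtt r$ leaves
$\mathsf R\,\code(\alpha\gamma)$. Then $\mathsf R$ consumes the rest of the
block, whatever values are chosen there, and leaves $\code(\alpha\gamma)$.

Block $i$ therefore simulates exactly the steps of a leftmost derivation in
$H$ that generate a terminal in $D(X_i)$. No block can be read with an empty
stack. So the whole sequence can be read, ending with an empty stack, iff the
original constraint has a solution.
\qed
\end{proof}

In the following theorem, the equivalence of (a) and (b) is essentially due
to~\cite{greibach,kmnw}. What is new is that each of them implies (c).

\begin{theorem}\label{t:equiv}
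For every $c>2$, the following statements about Las Vegas algorithms are
equivalent.
\begin{enumerate}
\item[(a)] A single test for $\CFG([X_1,\ldots,X_n],U)$ can be made in
$\Ot(n^c)$ time.
\item[(b)] For every fixed context-free grammar, membership of a string of
length $n$ can be decided in $\Ot(n^c)$ time.
\item[(c)] For every fixed context-free grammar $G$, disentailment of
$\CFG([X_1,\ldots,X_n],G)$ can be detected down a branch in $\Ot(n^c)$ total
time.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(c). By Lemma~\ref{l:universal}, the hypothesis of
Theorem~\ref{t:main} holds for some constant $\beta$. Apply that theorem to a
Chomsky form of $G$.

(c)$\Rightarrow$(b). Use singleton domains and no prunings.

(b)$\Rightarrow$(a). Take the sets of terminals of $U$ as a new alphabet.
Replace each production $Y\to a\alpha$ of $U$ by the productions
$Y\to D\alpha$ for all sets $D$ that contain $a$. This fixed grammar generates
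exactly the sequences of domains that have a solution.
\qed
\end{proof}

Any future parser with an exponent $c>2$ thus yields the same exponent down a
branch, whether or not it uses matrix multiplication. In the other direction,
there is a fixed grammar for which an $O(n^c)$ parser finds $3k$-cliques in
graphs with $v$ vertices in $O(v^{c(k+1)})$ time, for each fixed
$k$~\cite{abv}. So Corollary~\ref{c:omega} cannot hold for any $c<\omega$
unless the exponent $\omega k$ for $3k$-clique can be improved for large $k$.

\section{Online Error Detection}

To illustrate these results, we consider a classical requirement on parsers. A
string $a_1a_2\cdots$ arrives one symbol at a time. The \emph{first syntax
error} with respect to a language $L$ is the least $t\geq 1$ such that
$a_1\cdots a_t$ is not a prefix of any string in $L$. It must be reported
before $a_{t+1}$ is read. Applying the online recognizer of~\cite{dg} to the
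language of prefixes does this in $n^3/2^{\Omega(\sqrt{\log n})}$ time.

\begin{corollary}\label{c:prefix}
For every fixed context-free language $L$ and every $c>\omega$, a Las Vegas
algorithm reports the first syntax error without lookahead, and spends
$\Ot(n^c)$ expected time on the first $n$ symbols.
\end{corollary}

\begin{proof}
Let $L'$ be the set of non-empty prefixes of strings in $L$, and let $\Box$ be
a new terminal. The language $L'\Box^*$ is context-free. We post the $\CFG$
constraint for it on $m$ variables with full domains, and assign $X_t=a_t$
when $a_t$ arrives. If $a_1\cdots a_t\in L'$, then padding with blanks gives a
solution. Conversely, a solution makes $a_1\cdots a_t$ a prefix of a string in
$L'$, and hence a member of $L'$. So disentailment occurs exactly at the first
error. We start with $m=1$. Whenever $t$ exceeds $m$, we double $m$, restart,
and replay the symbols read so far. By Corollary~\ref{c:omega}, the costs are
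bounded by a geometric series with sum $\Ot(n^c)$.
\qed
\end{proof}

This does not speed up online recognition in general, where the answers may
alternate between yes and no.

\section{Conclusions}

For exponents above two, and up to randomization and polylogarithmic factors,
three tasks have the same complexity: one disentailment test for a fixed
simple grammar, general context-free parsing, and the detection of
disentailment down a whole branch. The last of these therefore takes truly
subcubic expected time. The polylogarithmic factors are large, and we make no
claim about performance in practice. Our analysis also relies on domains that
only shrink, so the bound is paid again after each backtrack. We leave open
whether the reduction can be made deterministic, and whether domain
consistency can be maintained down a branch in truly subcubic time.

\begin{thebibliography}{10}

\bibitem{abv}
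A.~Abboud, A.~Backurs, and V.~{Vassilevska Williams}.
\newblock If the current clique algorithms are optimal, so is {V}aliant's
parser.
\newblock In {\em FOCS}, 2015. arXiv:1504.01431.

\bibitem{alman}
J.~Alman, R.~Duan, V.~{Vassilevska Williams}, Y.~Xu, Z.~Xu, and R.~Zhou.
\newblock More asymmetry yields faster matrix multiplication.
\newblock In {\em SODA}, 2025.

\bibitem{brv}
R.~Beier, H.~R{\"o}glin, and B.~V{\"o}cking.
\newblock The smoothed number of {P}areto optimal solutions in bicriteria
integer optimization.
\newblock In {\em IPCO}, 2007.

\bibitem{bbfks}
A.~Bernstein, S.~Bhattacharya, N.~Fischer, P.~Kiss, and T.~Saranurak.
\newblock Separations between oblivious and adaptive adversaries for natural
dynamic graph problems.
\newblock arXiv:2510.20341, 2025.

\bibitem{bk}
N.~Blum and R.~Koch.
\newblock Greibach normal form transformation revisited.
\newblock {\em Inf. Comput.}, 150:112--118, 1999.

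\bibitem{dg}
B.~Dudek and P.~Gawrychowski.
\newblock Online context-free recognition in {OMv} time.
\newblock In {\em CPM}, pages 13:1--13:9, 2024.

\bibitem{greibach}
S.~A. Greibach.
\newblock The hardest context-free language.
\newblock {\em SIAM J. Comput.}, 2:304--310, 1973.

\bibitem{ks08}
S.~Kadioglu and M.~Sellmann.
\newblock Efficient context-free grammar constraints.
\newblock In {\em AAAI}, pages 310--316, 2008.

\bibitem{kv}
A.~Kalai and S.~Vempala.
\newblock Efficient algorithms for online decision problems.
\newblock {\em J. Comput. Syst. Sci.}, 71:291--307, 2005.

\bibitem{kmnw}
G.~Katsirelos, S.~Maneth, N.~Narodytska, and T.~Walsh.
\newblock Restricted global grammar constraints.
\newblock In {\em CP}, 2009. arXiv:0906.5233.

\bibitem{lsh}
P.~M. Lewis, R.~E. Stearns, and J.~Hartmanis.
\newblock Memory bounds for recognition of context-free and context-sensitive
languages.
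\newblock In {\em Symposium on Switching Circuit Theory and Logical Design},
pages 191--202, 1965.

\bibitem{openai}
OpenAI.
\newblock An upper bound of 9/4 for the matrix multiplication exponent.
\newblock Preprint, github.com/openai/math, 2026.

\bibitem{qw06}
C.-G. Quimper and T.~Walsh.
\newblock Global grammar constraints.
\newblock In {\em CP}, pages 751--755, 2006.

\bibitem{qw07}
C.-G. Quimper and T.~Walsh.
\newblock Decomposing global grammar constraints.
\newblock In {\em CP}, pages 590--604, 2007.

\bibitem{sellmann}
M.~Sellmann.
\newblock The theory of grammar constraints.
\newblock In {\em CP}, pages 530--544, 2006.

\bibitem{tashma}
N.~Ta-Shma.
\newblock A simple proof of the isolation lemma.
\newblock {\em Electronic Colloquium on Computational Complexity}, 2015.

\bibitem{valiant}
L.~G. Valiant.
\newblock General context-free recognition in less than cubic time.
\newblock {\em J. Comput. Syst. Sci.}, 10:308--315, 1975.

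\end{thebibliography}

\end{document}
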